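# A Computational Trade-off for Convergent Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommendation algorithm is *convergent* if, given enough data, it does nearly as well as one that knows every user's preferences. Kleinberg and Sandler gave such an algorithm for their Weighted Model, in which $N$ items form $k$ hidden clusters. It needs a number of users polynomial in $N$, and a number of selections per user polynomial in $k$. We ask how far the two degrees can be lowered when the accuracy and the model's weight ratio are fixed.

Assuming the planted clique hypothesis, we show that a polynomial-time algorithm that converges with $N^\alpha$ users and $k^\beta$ selections per user must have $\alpha\beta\ge2$. The hard instances have $k$ polynomial in $N$. The constant 2 is best possible: up to logarithmic factors, we give polynomial-time algorithms for $(\alpha,\beta)=(2,1)$ and $(1,2)$, with no assumption on the users' preferences. The obstacle is computational, since the hard instances lie in a special case of the model where exhaustive search achieves $(1,1)$.

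**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; H.3.3 [Information Storage and Retrieval]

**General Terms:** Algorithms, theory

**Keywords:** Collaborative filtering, planted clique, sample complexity

## 1. INTRODUCTION

**Two Kinds of Data.** A recommendation system can gather data by enrolling more users or by observing each user for longer. A large population reveals which items belong together, and a long history reveals what one person likes. One might therefore expect two separate requirements, with the population governed by the number of items and the history length by the number of genres. We show that a limit on running time ties the two together. Either resource can be brought close to its minimum, but the other must then be squared.

**The Basic Models.** In the *Weighted Model* of Kleinberg and Sandler [11], $N$ items are partitioned into $k\ge2$ nonempty clusters. Item $i$ lies in cluster $c(i)$ and has weight $w_i\ge 0$, and the weights in each cluster sum to 1. Each of $M$ users has a distribution $p(\cdot|u)$ on clusters. Her history consists of $s$ independent selections, with repetition, from the distribution
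$$q_u(i)=w_i\,p(c(i)|u).$$
Let $\mathbf w_+$ and $\mathbf w_-$ be the largest and smallest of the $k$ numbers $\max_{i\in c}w_i$, and let $\mathcal W$ be an upper bound on $\mathbf w_+/\mathbf w_-$. The *Uniform Model* of Kumar et al. [13] is the case in which weights are constant on each cluster.

An algorithm sees $N$, $k$, $\mathcal W$ and the histories, and recommends an item $i_u$ to each user. Its utility is $\sum_u q_u(i_u)$. The benchmark is $\mathrm{OPT}=\sum_u m_u$, where $m_u=\max_i q_u(i)$. The algorithm has *ratio* $\rho$ on a class of instances if its expected utility on each is at least $\rho\cdot\mathrm{OPT}$. Every user gives some cluster probability at least $1/k$, so
$$m_u\ge 1/N\qquad\text{and}\qquad \mathbf w_+\le k\mathcal W m_u. \tag{1}$$

Call $(\alpha,\beta)$ *efficiently achievable* if, for all fixed $\gamma,\varepsilon>0$ and $\mathcal W$, there are a constant $C$ and a randomized polynomial-time algorithm with ratio $1-\gamma$ in the Weighted Model whenever
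$$M\ge CN^{\alpha+\varepsilon}\quad\text{and}\quad s\ge Ck^{\beta+\varepsilon}.$$
The main theorem of [11] shows that some pair is efficiently achievable. Its analysis, which was not optimized, uses at least $N^6$ users and about $k^3$ selections each.

**Our Results.** The lower bound rests on the planted clique hypothesis at a constant edge density $\theta\in(0,1/2]$. The following form is implied by Hypothesis 1 of [10]. The standard case is $\theta=1/2$.

**PC($\theta$).** *There is no constant $\delta>0$ and randomized polynomial-time test that, for infinitely many $n$ and some $\kappa=\kappa(n)\le n^{1/2-\delta}$, distinguishes $G(n,\theta)$ from $G(n,\theta)$ with a random $\kappa$-clique added, with error probabilities summing to at most $1/2$.*

For $0<\varepsilon\le1/2$, call a tuple $(N,k,M,s)$ *$\varepsilon$-scarce* if, with $K=\min(N,k^2)$,
$$k^{1+\varepsilon}\le N\le k^{1/\varepsilon},\qquad s\le Kk^{-\varepsilon},\qquad Ms\le Kk^{2-\varepsilon}.$$

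**THEOREM 1.1.** *Assume PC($\theta$). Fix $\varepsilon$, let $B=\theta^{-1/\lceil16/\varepsilon\rceil}$, and fix $\rho>2/(1+B)$. No randomized polynomial-time algorithm has ratio $\rho$ in the Uniform Model with $\mathcal W=2$ for infinitely many $\varepsilon$-scarce tuples.*

Since $B>1$, the standard hypothesis rules out efficient convergence on scarce tuples. If PC($\theta$) holds for every constant $\theta$, then every constant ratio is ruled out.

The next three results are unconditional. In each, $\gamma$ and $\mathcal W$ are fixed, and $C$ depends only on them.

**THEOREM 1.2.** *In the Weighted Model, ratio $1-\gamma$ is attainable in polynomial time if $s\ge Ck\log k$ and $M\ge C(Nk/s)^2\log^6N$.*

**THEOREM 1.3.** *In the Weighted Model, ratio $1-\gamma$ is attainable in polynomial time if $s\ge Ck^2$ and $M\ge CN\log^2N$.*

**PROPOSITION 1.4.** *In the Uniform Model, ratio $1-\gamma$ is attainable in exponential time if $s\ge Ck\log k$ and $M\ge N$.*

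The three theorems determine the least possible product of the degrees.

**COROLLARY 1.5.** *Assume PC(1/2). Every efficiently achievable pair satisfies $\alpha\ge1$, $\beta\ge1$ and $\alpha\beta\ge2$. The pairs $(2,1)$ and $(1,2)$ are efficiently achievable, so neither can be improved in either coordinate.*

Two cases in the Uniform Model show the size of the gap. When $M=N=k^2$, exhaustive search needs $O(k\log k)$ selections per user, while polynomial time fails even with $k^{2-\varepsilon}$. When $N=k^{1+2\varepsilon}$ and $s=Ck\log k$, exhaustive search needs $N$ users, while polynomial time fails even with $N^{2/(1+2\varepsilon)}$.

Kleinberg and Sandler point out that recommendation differs from finding planted structure, because an algorithm can succeed without recovering any cluster. This affects both sides of the argument. The reduction must work with an algorithm that names only one item per user and may fail on most clusters. The algorithms must handle clusters that are arbitrarily similar.

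**Further related work.** Kleinberg and Sandler later treated overlapping clusters, with bounds that depend on $L_1$ condition numbers [12]. Rabani, Schulman and Swamy [16] learn a population of $k$ user types from a sample nearly linear in $N$ for fixed $k$. Li et al. [14] learn arbitrary populations using about $k^4N^3$ short histories and $k^{O(k)}$ histories of length about $k^{11}$. Arora et al. [1] bound history length for inference when the topics are known. We know of no earlier computational lower bound for the objective of [11, 13].

For recovering many communities in a block model, a computational gap was conjectured by Chen and Xu [7]. It has been proved for low-degree polynomials; see [5, 8]. At $M=N$, the value $s\approx k^2$ corresponds to the Kesten–Stigum bound studied there.

Our reduction builds on that of Hajek, Wu and Xu [10] for a single planted dense subgraph. Expanding vertices into blocks and Lemma 3.2 are their ideas; see also the Poisson version in [4]. The use of [9] to make clique memberships independent follows Berthet and Rigollet [3]. What we add is a way to hide the clique among many simulated clusters and to extract it from recommendations.

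The algorithm of Theorem 1.2 starts with a correlation test in the spirit of [11], and then uses the multiplicative update of Cesa-Bianchi, Mansour and Stoltz [6]. Theorem 1.3 uses spectral projection, as in [2, 15].

## 2. A HARD FAMILY FOR THE UNIFORM MODEL

Fix an $\varepsilon$-scarce tuple. Asymptotic notation in this section and the next refers to $k\to\infty$. Set
$$\delta=\varepsilon/4,\qquad h=k^{2-\delta},\qquad a=\lfloor k/2\rfloor,\qquad t=\lceil4/\delta\rceil,$$
so that $B^t=1/\theta$.

**The Instance.** Divide the users into blocks of size $\ell=\lceil M/h\rceil$ and the items into blocks of size $\ell'=\lceil N/h\rceil$. The last block on each side may be incomplete. Each side has at most $\lceil h\rceil$ blocks, and there are at least $\min(h,N)/2\ge k^{1+\varepsilon}/2$ item blocks.

Label the blocks independently. Label 0 has probability $1/2$, and each of $1,\dots,a$ has probability $1/(2a)$. A user and an item *match* if their blocks have the same nonzero label. Let $q_u(i)$ be proportional to $B$ if $u$ and $i$ match, and to 1 otherwise.

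The items with each nonzero label form a cluster. Divide the items labeled 0 as evenly as possible into $k-a$ further clusters. Each $q_u$ is constant on each cluster. By Chernoff bounds, with probability $1-o(1)$ all clusters have size $(1\pm o(1))N/k$. We then call the instance *balanced*; it belongs to the Uniform Model with $\mathcal W=2$.

**Generating Histories.** Put $\lambda_0=k^\delta s/N$. Give each user–item pair an independent Poisson number of selections, with mean $B\lambda_0$ for a match and $\lambda_0$ otherwise. Except with probability $e^{-\Omega(k^\delta)}$, every user receives at least $s$ selections. Order each user's selections randomly and keep the first $s$. Given the labels and the totals, these are independent samples from $q_u$.

The same counts can be generated block by block. Put $\lambda=\ell\ell'\lambda_0$. For each user block and item block, draw a Poisson variable with mean $B\lambda$ if they match and $\lambda$ otherwise. Scatter that many selections uniformly over an $\ell\times\ell'$ array, discarding any that fall outside an incomplete block. Scarcity gives $\ell s\le2Kk^{\delta-\varepsilon}$ and $\ell'/N\le2k^\delta/K$, so
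$$\lambda\le4k^{3\delta-\varepsilon}=4k^{-\delta}. \tag{2}$$

**Overview of Analysis.** The planted clique will supply the blocks labeled 1, and the reduction will simulate the labels $2,\dots,a$. By symmetry, a good algorithm must serve the users labeled 1 as well as it serves the others. It therefore turns one clique vertex into another with constant probability. Logarithmically many repetitions expose a clique too large to occur by chance.

## 3. ANALYSIS: THE REDUCTION

Suppose that a polynomial-time algorithm $\mathcal A$ contradicts Theorem 1.1, and let $\sigma=\rho-2/(1+B)>0$. Consider a scarce tuple with large $k$ on which $\mathcal A$ has ratio $\rho$.

**LEMMA 3.1.** *Run $\mathcal A$ on the random instance of Section 2, and choose a user $u$ uniformly. Given that $u$ has label 1, the item $i_u$ has label 1 with probability at least $\sigma$.*

*Proof.* Call this probability $\pi$. Permuting the nonzero labels changes neither their distribution nor any $q_u$. Hence $u$ matches $i_u$ with probability $\pi/2$. Every normalizing constant is at least $N$, so the expected utility is at most
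$$\frac MN\left(1+\frac{(B-1)\pi}2\right).$$
In a balanced instance every normalizing constant is $(1+o(1))N$. Half the users, in expectation, have a nonzero label. The guarantee for $\mathcal A$ thus makes the expected utility at least $(\rho-o(1))\frac MN\cdot\frac{1+B}2$. Comparing the bounds gives $(B-1)\pi\ge(B+1)\sigma-o(1)$. ∎

**LEMMA 3.2.** *There is an efficient randomized map from bits to integers that sends the bit 1 to Poisson$(B\lambda)$ and a Bernoulli$(\theta)$ bit to Poisson$(\lambda)$, each within total variation distance $O(k^{-4-\delta})$.*

*Proof.* Let $P_1$ and $P_0$ be these two Poisson laws, respectively, conditioned on being at most $t$. Then $P_1(x)/P_0(x)\le B^x\le1/\theta$. Map 1 to a sample of $P_1$, and map 0 to a sample of $(P_0-\theta P_1)/(1-\theta)$. A Bernoulli$(\theta)$ bit is sent to $P_0$. Conditioning changes either law by at most $(B\lambda)^{t+1}$, which is $O(k^{-4-\delta})$ by (2). ∎

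*Proof of Theorem 1.1.* Put
$$\kappa=\lceil k^{1-\delta/2}\rceil+1,\qquad n=(a+1)(\kappa-1)+1.$$
Then $n=\Theta(k^{2-\delta/2})$ and $\kappa\le n^{1/2-\Omega(1)}$. Given an $n$-vertex graph and a vertex $v$, put the other vertices in random order, as a supply of fresh vertices. A *trial* has three steps.

1. Choose a user $u$ uniformly and attach $v$ to her block. Every other block, on either side, is independently *simulated* with probability $(a-1)/(2a)$. A simulated block gets a uniform label from $\{2,\dots,a\}$. Attach a fresh vertex to each remaining block.
2. If a user block and an item block both carry vertices, obtain their count by applying Lemma 3.2 to the adjacency bit. Otherwise draw a Poisson count, with mean $B\lambda$ if both blocks are simulated with the same label and mean $\lambda$ if not. Form histories as in Section 2, abandoning the trial if any is too short.
3. Run $\mathcal A$. If the block of $i_u$ carries a vertex, output that vertex.

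Run $J=\lceil(8/\sigma)\log_{1/\theta}n\rceil$ trials, never reusing a fresh vertex. They consume $O(h\log n)=o(n)$ vertices. Accept if the outputs contain a clique of size at least $3\log_{1/\theta}n$. There are only $2^J=n^{O(1)}$ subsets to check.

The full test repeats this for every vertex $v$ and every scarce tuple that yields the given $n$, and accepts if any repetition does. It takes polynomial time, with all sampling done to sufficiently fine inverse-polynomial accuracy. With probability $1-o(1)$, the graph $G(n,\theta)$ has no clique of the required size, so the test rejects it.

Now suppose there is a planted clique, and consider a vertex $v$ in it. Label a block that carries a vertex 1 if the vertex is in the clique, and 0 otherwise.

By the bound of Diaconis and Freedman [9], $m$ draws from a two-color urn of $n-1$ balls have laws within total variation distance $O(m/n)$ with and without replacement. So, at a total cost of $o(1)$, we may treat the fresh vertices as belonging to the clique independently with probability $(\kappa-1)/(n-1)=1/(a+1)$. Each block other than that of $u$ then has label 1 with probability
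$$\frac{a+1}{2a}\cdot\frac1{a+1}=\frac1{2a},$$
and label 0 with probability $1/2$. These are the labels of Section 2, conditioned on $u$ having label 1.

Given the labels, the adjacency bit of two blocks is 1 if both have label 1, and is Bernoulli$(\theta)$ otherwise. No vertex pair is read twice, so these bits are independent. The trials read $O(k^4\log k)$ bits, and the errors of Lemma 3.2 sum to $o(1)$.

Up to total variation $o(1)$, the trials are therefore independent copies of the conditioned experiment in Lemma 3.1. Each outputs a new clique vertex with probability at least $\sigma$. With probability $1-o(1)$, at least $\sigma J/2\ge4\log_{1/\theta}n$ of them do so, and the test accepts. This contradicts PC($\theta$). ∎

*Proof of Corollary 1.5.* Achievability follows from Theorems 1.2 and 1.3.

To see that $\beta\ge1$, take $k$ singleton clusters. Give each user an independent random favorite item, twice as likely as any other. If $s=o(k)$, then with probability $1-o(1)$ she never selects it, and it is uniform among her unselected items. The ratio is at most $1/2+o(1)$ for every $M$.

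To see that $\alpha\ge1$, take two equal clusters and one random favorite shared by all users. The same argument applies when $s$ is constant and $M=o(N)$.

Finally, suppose $\alpha,\beta\ge1$ and $\alpha\beta<2$. Choose $x$ with $\beta<x<2/\alpha$, and then $\varepsilon$ with $\beta+2\varepsilon<x$ and $x(\alpha+\varepsilon)<2$. For any constant $C$, put
$$N=\lceil k^x\rceil,\qquad M=\lceil CN^{\alpha+\varepsilon}\rceil,\qquad s=\lceil Ck^{\beta+\varepsilon}\rceil.$$
For large $k$ we have $K=N$, $s\le Nk^{-\varepsilon}$ and $M\le k^2$, so the tuple is $\varepsilon$-scarce. Theorem 1.1 excludes ratio $1-\gamma$ for some $\gamma>0$ that depends only on $\varepsilon$. ∎

## 4. AN ALGORITHM FOR SHORT HISTORIES

**Conventions.** In the remaining sections we take $\gamma\le1/3$ and prove ratio $1-O(\gamma)$, which suffices. We may assume $N$ is large: for bounded $N$ and large $C$, each user's most frequent item is already a good recommendation.

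For Theorems 1.2 and 1.3, we split the users into batches of between one and two times the required size, rounded up, and treat each batch separately. Thus $M\le N^{O(1)}$. "With high probability" allows failure probability $N^{-c}$ for a suitably large constant $c$.

We use the following Chernoff bound. If $Z$ is a sum of independent terms in $[0,b]$ and $\mathbb EZ\le\mu$, then
$$\Pr[\,|Z-\mathbb EZ|>\gamma\mu\,]\le2e^{-\gamma^2\mu/(3b)}. \tag{3}$$
Histories will be cut into parts of length $r$. We write $X^{(1)}_u,X^{(2)}_u,\dots$ for the vectors of item counts in the parts.

For Theorem 1.2, use six parts, with $r=\lfloor s/6\rfloor$. Let $L=C_1\log N$ for a large constant $C_1$, and let $\Lambda=L^3$.

**Screening.** If some item appears at least $L/4$ times in a user's first part, recommend the most frequent item of that part and remove her. If fewer than $\gamma M$ users remain, serve them arbitrarily and stop. Otherwise, $M$ and $\mathrm{OPT}$ refer from now on to the remaining users.

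**Choosing Anchors.** Let $Y_{ij}=\sum_uX^{(2)}_u(i)X^{(3)}_u(j)$. Say that $i$ *covers* $j$ if
$$\min_{0\le t\le1}\left(Y_{jj}-2tY_{ij}+t^2Y_{ii}\right)\le4\Lambda\sqrt{Y_{jj}}+38\Lambda^2.$$
Scan the items in decreasing order of $Y_{jj}$. Add each to a set $R$ of *anchors*, unless an earlier anchor covers it.

**Training Predictors.** Run the following for each cap $\omega\in\{1,\frac12,\dots,2^{-\lceil\log_2N\rceil}\}$. Each anchor $i$ has a vector $f_i\in[0,\omega]^N$, initially $\omega/N$ in every coordinate. Put
$$\eta=\frac{\gamma^2r^2}{8k\mathcal WL^2}.$$
Draw $J=\lfloor\gamma M\rfloor$ users at random without replacement. For each in turn, let $x=X^{(4)}_u/r$ and $y=X^{(5)}_u/r$, replacing $x$ by zero if any count in part 4 exceeds $L$. For every anchor $i$, compute $e_i=f_i\cdot y-y(i)$ and update
$$f_i(j)\leftarrow f_i(j)\,\bigl(1-\eta\,x(j)\,e_i\bigr)\qquad\text{for all }j,$$
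clipping to $[0,\omega]$. Let $\bar f_i$ be the average of the $J$ vectors held just before the updates.

**Making Recommendations.** To each user who was not drawn, recommend the anchor maximizing the score $\bar f_i\cdot X^{(4)}_u/r$. Serve the drawn users arbitrarily. Each cap yields one list of recommendations. Return the list maximizing $\sum_uX^{(6)}_u(i_u)$.

**Overview of Analysis.** The anchors contain a nearly optimal recommendation for the typical user. For each anchor $i$, the vector
$$g_i(j)=w_i\cdot\mathbf 1[j\in c(i)]$$
is a perfect predictor, since $g_i\cdot q_u=q_u(i)$ for all $u$. The updates compete with these predictors without needing to identify them. The learned vectors are nonnegative and capped, so their scores concentrate after only $O(k\log k)$ selections.

## 5. ANALYSIS: ANCHORS AND PREDICTORS

We first check the screening step. By (3), with high probability
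$$|X^{(1)}_u(i)-rq_u(i)|\le\gamma\,(rq_u(i)+L/4)\qquad\text{for all }u,i.$$
A removed user then has $m_u\ge L/(8r)$ and receives utility at least $\left(\frac{1-\gamma}{1+\gamma}\right)^2m_u$. A remaining user has $m_u\le L/(2r)$. If the algorithm stops early, the remaining users therefore hold only an $O(\gamma)$ fraction of the optimum.

Otherwise, condition on the first parts, and put $\nu=\mathrm{OPT}/M$ and $T=Mr^2$. We have
$$1/N\le m_u\le L/(2r),\qquad \mathbf w_+\le k\mathcal W\nu,\qquad T\ge C_2N^2k^2\Lambda^2, \tag{4}$$
where $C_2$ can be made as large as we like by increasing $C$. In particular $r\le NL/2$, so $M$ is large and, by the batching, $T\le N^5$. A given later part of a remaining user has a count above $L$ with probability at most $Ne^{-L/6}\le\zeta:=N^{-20}$.

**LEMMA 5.1.** *With high probability, $R$ contains at most one item from each cluster, and $\sum_u\max_{i\in R}q_u(i)\ge(1-\gamma)\mathrm{OPT}$.*

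*Proof.* Let $z_i=(rq_u(i))_u\in\mathbb R^M$, so that $\mathbb EY_{ij}=z_i\cdot z_j$. Truncating all counts at $L$ changes no $Y_{ij}$ with high probability, and changes each expectation by at most $2T\zeta\le1$. The truncated summands lie in $[0,L^2]$. Bernstein's inequality gives, with high probability,
$$|Y_{ij}-z_i\cdot z_j|\le\Lambda\left(\sqrt{z_i\cdot z_j}+1\right)\qquad\text{for all }i,j.$$
It follows that $\bigl|\sqrt{Y_{ii}}-\|z_i\|\bigr|\le2\Lambda$.

For $t\in[0,1]$ let $d=\|z_j-tz_i\|$. Since $t\|z_i\|\le\|z_j\|+d$,
$$\begin{aligned}\left|Y_{jj}-2tY_{ij}+t^2Y_{ii}-d^2\right|&\le\Lambda\,(2\|z_j\|+2t\|z_i\|+4)\\&\le d^2/2+4\Lambda\|z_j\|+6\Lambda^2.\end{aligned} \tag{5}$$

Suppose $i$ precedes $j$ in the scan and both lie in one cluster. Then $z_i$ and $z_j$ are nonnegative multiples of one vector, and $\|z_j\|\le\|z_i\|+4\Lambda$. So $d\le4\Lambda$ for some $t\in[0,1]$, and (5) shows that $i$ covers $j$. This proves the first claim.

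Let $j_c$ be a heaviest item of cluster $c$. It is an anchor or is covered by one. By (5), there are $i\in R$ and $t\in[0,1]$ with
$$d_c^2:=\|z_{j_c}-tz_i\|^2\le16\Lambda\|z_{j_c}\|+104\Lambda^2.$$
If $j_c$ is best for $u$, then restricting her to anchors loses at most $q_u(j_c)-tq_u(i)$. The mean squared loss per user is thus at most $\sum_cd_c^2/T$.

Since $\sum_cq_u(j_c)\le\mathbf w_+$, we have $\sum_c\|z_{j_c}\|^2\le T\nu\mathbf w_+\le Tk\mathcal W\nu^2$. By Cauchy–Schwarz and (4), the mean squared loss is at most
$$16\Lambda k\nu\sqrt{\mathcal W/T}+104k\Lambda^2/T\le\gamma^2\nu^2.$$
So the mean loss is at most $\gamma\nu$. ∎

Condition on such a set $R$. Let $S$ be the set of users not drawn for training, and define
$$F_u(f)=\sum_{i\in R}\bigl(f_i\cdot q_u-q_u(i)\bigr)^2.$$

**LEMMA 5.2.** *If $\mathbf w_+\le\omega\le2\mathbf w_+$, then $\mathbb E\sum_{u\in S}F_u(\bar f)\le\gamma^2\nu^2M$.*

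*Proof.* Use the nonnegative potential
$$\Phi=\sum_{i\in R}\sum_j\left(g_i(j)\ln\frac{g_i(j)}{f_i(j)}-g_i(j)+f_i(j)\right).$$
The $g_i$ have disjoint supports and entries at most $\omega$. So initially $\Phi\le\omega N\ln N+k\omega\le2\omega N\ln N$.

Let $\xi_{ij}=\eta\,x(j)e_i$. By (4), $\xi_{ij}\le\eta L\omega/r\le1/2$. Entries thus stay positive, and clipping at $\omega\ge g_i(j)$ can only decrease $\Phi$. Since $-\ln(1-\xi)\le\xi+\xi^2$ for all $\xi\le1/2$, one step gives
$$\Delta\Phi\le\sum_{i\in R}\Bigl(-\eta\,e_i\,(f_i-g_i)\cdot x+\eta^2e_i^2\sum_jg_i(j)x(j)^2\Bigr).$$

Condition on the past and on the current user $u$, and put $b_i=(f_i-g_i)\cdot q_u$, so that $|b_i|\le1$. The vectors $x$ and $y$ are independent, and
$$\mathbb Ee_i=b_i,\qquad \bigl|\mathbb E[(f_i-g_i)\cdot x]-b_i\bigr|\le\zeta,$$
$$\mathbb Ee_i^2\le b_i^2+\frac{2q_u(i)+|b_i|}r,\qquad \mathbb E\sum_jg_i(j)x(j)^2\le\frac Lr\,q_u(i).$$
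The third bound uses $(f_i(j)-\mathbf 1[j=i])^2\le f_i(j)+\mathbf 1[j=i]$, and the fourth uses $x(j)\le L/r$.

As $q_u(i)\le L/(2r)$, the product of the last two bounds is at most $(L/r^2)(Lb_i^2+3q_u(i)^2)$. Also $\eta L^2/r^2\le1/2$. Because the anchors lie in distinct clusters, $\sum_{i\in R}q_u(i)^2\le\mathbf w_+m_u$. Therefore
$$\mathbb E\,\Delta\Phi\le-\frac\eta2F_u(f)+\frac{3\eta^2L\mathbf w_+m_u}{r^2}+\eta k\zeta.$$

Let $u_t$ and $f^t$ be the user and the predictors at step $t$. Each $u_t$ is marginally uniform. Summing over the steps,
$$\frac1J\sum_t\mathbb EF_{u_t}(f^t)\le\frac{4\omega N\ln N}{\eta J}+\frac{6\eta L\mathbf w_+\nu}{r^2}+2k\zeta.$$
By (4), the first term is $O(k^2L^2\nu N\ln N/T)=o(\nu/N)$, the second is at most $\gamma^2\nu^2/L$, and the third is $o(N^{-2})$. Their sum is at most $\gamma^2\nu^2$.

Given the past, $u_t$ is uniform on a set of at most $M$ users that contains $S$. Hence $\mathbb E\sum_{u\in S}F_u(f^t)\le M\,\mathbb EF_{u_t}(f^t)$. Averaging over $t$ and using the convexity of $F_u$ completes the proof. ∎

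Rounding entries upward to $O(\log N)$ bits after each step adds a negligible amount to $\Phi$. So the training can be carried out in polynomial time.

*Proof of Theorem 1.2.* Some cap satisfies the hypothesis of Lemma 5.2; consider that one. For $u\in S$, the fourth part is independent of $\bar f$. By (1) and (3), the score of anchor $i$ is within $\gamma(\bar f_i\cdot q_u+m_u)$ of $\bar f_i\cdot q_u$, except with probability
$$2e^{-\gamma^2rm_u/(3\omega)}\le2e^{-\gamma^2r/(6k\mathcal W)}\le\gamma/k.$$
So with probability at least $1-\gamma$, every anchor $i$ has a score within $O(\gamma m_u+F_u(\bar f)^{1/2})$ of $q_u(i)$.

Lemma 5.2 and Cauchy–Schwarz give $\mathbb E\sum_{u\in S}F_u(\bar f)^{1/2}\le\gamma\,\mathrm{OPT}$. The drawn users hold at most $\gamma\,\mathrm{OPT}$ in expectation. With Lemma 5.1, this list has expected utility $(1-O(\gamma))\mathrm{OPT}$.

For each of the $O(\log N)$ lists, $\sum_uX_u^{(6)}(i_u)/r$ is an unbiased estimate of its utility, with variance at most $\mathrm{OPT}/r$. The final choice therefore loses $O(\log N)\sqrt{\mathrm{OPT}/r}$ in expectation. This is $o(\mathrm{OPT})$, because (4) gives $r\cdot\mathrm{OPT}\ge T/(rN)\ge L^5$. ∎

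## 6. ALGORITHMS FOR SMALL POPULATIONS

**Polynomial time.** With about $N$ users and $k^2$ selections each, we can estimate the matrix $Q=(q_u(i))$ directly. It has rank at most $k$, and columns from the same cluster are proportional. So the bias of a projection needs to be controlled on only $k$ vectors.

We use the matrix Chernoff bound [17]. Suppose independent positive semidefinite $N\times N$ matrices each have norm at most $b$, and their expected sum has norm at most $\mu$. Then their sum has norm above $6\mu$ with probability at most $N2^{-6\mu/b}$.

*Proof of Theorem 1.3.* Use three parts of length $r=\lceil96k^2\mathcal W^2/\gamma^2\rceil$, and view their counts as $M\times N$ matrices. The algorithm is as follows.

1. Let $D$ be diagonal, with $D_{jj}=\frac1N+\frac1{Mr}\sum_uX^{(1)}_u(j)$. Its trace is 2.
2. Let $H$ be the orthogonal projection onto the top $k$ left singular vectors of $Y=X^{(2)}D^{-1/2}/r$.
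3. Obtain $\hat H$ by zeroing the entries of $H$ that exceed $\tau=k^2\mathcal W/(\gamma M)$ in absolute value.
4. Recommend to $u$ the item with the largest entry in row $u$ of $\hat HX^{(3)}/r$.

For a matrix $A$, write $|A|=\sum_u\max_i|A_{ui}|$. The loss in utility is at most $2|Q-\hat HX^{(3)}/r|$. We split this into three errors.

*Projection.* With high probability, $\frac1M\sum_uq_u(j)\le2D_{jj}$ for all $j$. This is trivial when the left side is at most $2/N$, and is a Chernoff bound otherwise. Fix such a $D$, and let $E=Y-QD^{-1/2}$. The rows $E_u$ are independent, and $\mathbb E[E^{\mathsf T}E]\preceq(2M/r)I$.

The norm $\|X^{(2)}_u/r-q_u\|$ has mean at most $r^{-1/2}$, and changing one selection changes it by at most $\sqrt2/r$. By the bounded differences inequality, with high probability every row satisfies $\|E_u\|^2=O(N\log N/r)$. Apply the matrix Chernoff bound after zeroing any row that violates this. Since $M\ge CN\log^2N$, we get $\|E\|^2\le12M/r$ with high probability.

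The $(k+1)$-st singular value of $Y$ is at most $\|E\|$, so $\|(I-H)QD^{-1/2}\|\le2\|E\|$. Let $p_c=Q\mathbf 1_c=(p(c|u))_u$. Then
$$\sum_c\|(I-H)p_c\|^2\le4\|E\|^2\sum_c\|D^{1/2}\mathbf 1_c\|^2\le96M/r.$$
Column $i$ of $Q$ is $w_ip_{c(i)}$. By Cauchy–Schwarz and (1),
$$|Q-HQ|\le\mathbf w_+M\sqrt{96/r}\le\gamma\,\mathrm{OPT}.$$

*Truncation.* We have $\sum_vH_{uv}^2=H_{uu}$ and $\sum_uH_{uu}=k$. The entries removed from row $u$ have absolute sum at most $H_{uu}/\tau$. Hence
$$|HQ-\hat HQ|\le\mathbf w_+k/\tau\le\gamma\,\mathrm{OPT}.$$

*Sampling.* Entry $(u,i)$ of $\hat HX^{(3)}/r$ is a sum of independent terms of absolute value at most $\tau/r$. Its variance is at most $H_{uu}\mathbf w_+/r$. Bernstein's inequality and Cauchy–Schwarz give, with high probability,
$$|\hat HQ-\hat HX^{(3)}/r|=O\left(\sqrt{\frac{Mk\mathbf w_+\log N}r}+\frac{M\tau\log N}r\right).$$
By (1), this is $O(\sqrt{\mathrm{OPT}\log N}+\log N)$. That is $o(\mathrm{OPT})$, since $\mathrm{OPT}\ge M/N\ge\log^2N$. ∎

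**Exponential time.** In the Uniform Model, a search over partitions needs neither long histories nor a large population.

*Proof of Proposition 1.4.* Use two parts of length $r=\lfloor s/2\rfloor$. Consider all partitions $\Pi$ of the items into $k$ sets of size at least $N/(k\mathcal W)$. There are at most $k^N$ of them, and the true partition is one.

For each $\Pi$, assign to user $u$ the set $P_u\in\Pi$ maximizing the score $X^{(1)}_u(P)/(r|P|)$. Recommending a uniformly random item of $P_u$ to each $u$ has expected utility
$$U(\Pi)=\sum_u q_u(P_u)/|P_u|\le\mathrm{OPT}.$$

One selection contributes at most $k\mathcal W/(Nr)$ to a score. By (1) and (3), a given score is within $\gamma m_u$ of its mean, except with probability $2e^{-\gamma^2r/(3k\mathcal W)}\le\gamma/k$. So the true partition has $\mathbb EU\ge(1-3\gamma)\mathrm{OPT}$.

Now fix the first parts, and estimate $U(\Pi)$ by $\sum_uX^{(2)}_u(P_u)/(r|P_u|)$. By (3), the error exceeds $\gamma\,\mathrm{OPT}$ with probability at most $2e^{-\gamma^2Mr/(3k\mathcal W)}\le\gamma k^{-N}$. By a union bound, using the partition with the largest estimate gives ratio $1-O(\gamma)$. ∎

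**Remaining questions.** We have determined the least product $\alpha\beta$ and both ends of the trade-off, but not the curve between them. For $1<\beta<2$, our results place the best $\alpha$ between $2/\beta$ and 2. In addition, Theorem 1.1 separates polynomial from exponential time at $M\ge N$ and $s\ge k$ only when $k>N^{1/3}$. Whether planted clique implies such a separation for fewer clusters is left open.
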